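# A Sharp 4/π Limit on the High-Order Speed-Up from Model Statistics for Diffusion ODEs on Generic Finite Data

Claude

*Autonomous unpublished manuscript*

## Abstract

DPM-Solver-v3 accelerates diffusion sampling by fitting coordinatewise coefficients to the model so as to reduce the mean square of the leading local error. We determine how far this approach can go at high order, for exact denoisers. Fix any distribution on finitely many points in general position, in any dimension. Compare the best coordinatewise coefficients with plain data prediction at the same order $p$, each on its own optimal grid running to zero noise, at equal total leading local error. We prove that the speed-up is at most $4/\pi\approx1.273$ as $p\to\infty$. Every nonconstant one-hot distribution attains this constant. The proof rests on a sharp strip of analyticity for the flow between competing data points. At fixed order we find the exact low-noise gain for all finite data, which is about 10% in step size at orders two and three. We also show that model statistics cannot raise the local order on any non-Gaussian distribution of finite variance, except at isolated noise levels. Finally, we compute the exact gap between the statistics of DPM-Solver-v3 and the first-order optimum.

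## 1 Introduction

Diffusion probabilistic models generate data by integrating an ODE whose right-hand side is an expensive network. Fast solvers extrapolate some function of the network output along the trajectory. DPM-Solver [1] extrapolates the predicted noise, and DPM-Solver++ [2] the predicted data. Zheng, Lu, Chen and Zhu [3] proposed fitting this function to the model. Their DPM-Solver-v3 uses three coordinatewise coefficients, the *empirical model statistics* (EMS), and they report a speed-up of 15–30%.

The EMS are designed for the first-order error and then reused at higher orders. A solver of order $p$ could instead fit $p+2$ coefficients per coordinate to its own error. One might expect the benefit to keep growing with $p$, since more of the trajectory's past becomes available for regression.

In this work, we show that the benefit has a universal ceiling. For the exact denoiser of any finite distribution in general position, and in terms of summed leading local errors, the limiting speed-up is at most $4/\pi$. This setting includes, almost surely, the exact minimizer of the training loss on a sample drawn from a density. The constant does not depend on the dimension, the number of points or their weights, and an explicit solver attains it on one-hot data.

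We complement this theorem with fixed-order results. They give the exact low-noise gain on finite data, rule out a gain in local order on non-Gaussian data, and quantify what the EMS miss at first order.

## 2 Background

### 2.1 Diffusion Probabilistic Models

Let $Y\sim\mu$ on $\mathbb R^D$ have finite second moment. We divide the state by the signal scale $\alpha_t$ and use the half log-SNR $\lambda$ as time. Put $\sigma=e^{-\lambda}$ and $\gamma=e^{2\lambda}$. Let $q_\lambda$ be the density of $\mu*\mathcal N(0,\sigma^2I)$, and let $m(x,\lambda)=\mathbb E[Y\mid x]$ be the exact data predictor. The diffusion ODE is
$$x'=m-x=\sigma^2\nabla\log q_\lambda(x),\qquad x_\lambda\sim q_\lambda .$$
We write $f^{(j)}$ for the $j$-th total derivative along this flow, regarded as a function of the current state. The norm $\|\cdot\|$ is that of $L^2(q_\lambda)$.

### 2.2 Exponential Integrators with Model Statistics

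Given smooth coordinatewise coefficients $l_\lambda,s_\lambda,b_\lambda$, the order-$p$ solver of [3] extrapolates
$$-e^{-\int s}(x'+lx)-\int e^{-\int s}\,b$$
by a polynomial of degree $p-1$. The integrals start at the current time. By the interpolation error formula, its local error at step size $h$ is, up to sign,
$$c(p)\,h^{p+1}\,(\partial_\lambda-s)^{p-1}\big[(\partial_\lambda-s)(\partial_\lambda+l)x+b\big]+O(h^{p+2}).\tag{1}$$
The Adams constant $c(p)$ depends only on the relative positions of the nodes. Data prediction is the case $(l,s,b)=(1,0,0)$, whose error is $c(p)h^{p+1}m^{(p)}$.

The EMS are chosen in two stages. With $\epsilon=(x-m)/\sigma$, one first sets $l_i=\mathbb E[\sigma\partial_i\epsilon_i]$. Then $s$ and $b$ minimize the norm of the bracket in (1).

## 3 Limits of Model Statistics

### 3.1 Formulation of the Optimal Error

Call a function
$$r=x^{(p+1)}-\sum_{j=0}^pA_jx^{(j)}-b,\qquad A_j\text{ real diagonal},\quad b\in\mathbb R^D,\tag{2}$$
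a *residual of order $p$*. Every leading error in (1) has this form. Define
$$e_p(\lambda)=\|m^{(p)}\|,\qquad e_p^*(\lambda)=\min_{A_0,\dots,A_p,b}\|r\|.$$
The minimum is taken separately at each noise level, with full knowledge of $\mu$. A lower bound on $e_p^*$ therefore applies however the coefficients are computed or trained.

Each solver should also get its best grid. Suppose it has error coefficient $e(\lambda)$ and takes $M$ steps with density $\rho(\lambda)$. As $M\to\infty$, its leading root-mean-square local errors sum to $c(p)M^{-p}\int e\rho^{-p}$. By Hölder's inequality, the infimum over $\rho$ is $c(p)M^{-p}(\int e^{1/(p+1)})^{p+1}$.

We accordingly fix a starting time $\lambda_0$ and define the **speed-up** as the ratio of step counts at equal error:
$$S_p(\mu)=\left(\frac{\int_{\lambda_0}^\infty e_p^{1/(p+1)}\,d\lambda}{\int_{\lambda_0}^\infty (e_p^*)^{1/(p+1)}\,d\lambda}\right)^{1+1/p}.$$
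A multistep solver uses one network evaluation per step.

### 3.2 High-Order Solvers

Let $\mu$ have finitely many atoms, at least two. For $\xi\in\mathbb R^D$, let $\Pi(\xi)$ be the set of nearest atoms, $R(\xi)$ their distance from $\xi$, and $\Delta(\xi)$ the diameter of $\Pi(\xi)$.

We say that $\mu$ is in *general position* if every $\Pi(\xi)$ is affinely independent. This holds in dimension one, for every affinely independent support, and almost surely for an independent sample from a density.

**Theorem 3.1** (Sharp speed-up limit, proof in Appendix B.4). *For every finite distribution in general position with at least two atoms,*
$$\limsup_{p\to\infty}S_p(\mu)\le\frac4\pi .$$
*If in addition $\Delta(\cdot)$ takes only one nonzero value, then $S_p(\mu)\to4/\pi$.*

The equality case includes one-hot data and equally spaced points on a line, with arbitrary positive weights.

The theorem follows from error rates at the noise levels that dominate the cost, where $\gamma$ is proportional to $p$. Put
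$$\Psi(g)=\sup_\xi\ \Delta(\xi)^2e^{-gR(\xi)^2/4}.$$

**Theorem 3.2** (Error rates, proof in Appendix B.4). *Let $\mu$ be as in Theorem 3.1. Fix $g>0$ and let $p\to\infty$ with $\gamma=gp$. Then*
$$\lim\Big(\frac{e_p}{p!\,\gamma^p}\Big)^{1/p}=\frac{\Psi(g)}{2\pi},\qquad\liminf\Big(\frac{e^*_p}{p!\,\gamma^p}\Big)^{1/p}\ge\frac{\Psi(g)}{8}.$$
*If $\Delta(\cdot)$ takes only one nonzero value, the second sequence converges to $\Psi(g)/8$.*

Both constants come from one strip. At low noise, the rescaled ODE near a point with several nearest atoms tends to the following autonomous flow. Throughout, $\langle\cdot,\cdot\rangle$ is extended bilinearly to complex vectors.

**Theorem 3.3** (Strip of analyticity, proof in Appendix B.2). *Let $\eta_k\in\mathbb R^D$ be finitely many vectors of equal length, with diameter $\Delta>0$, and let $w_k>0$. The solution of*
$$\frac{dH}{d\tau}=\frac{\sum_kw_ke^{\langle\eta_k,H\rangle}\eta_k}{\sum_kw_ke^{\langle\eta_k,H\rangle}}\tag{3}$$
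*with $H(0)=0$ extends holomorphically, with nonzero denominator, to $|\operatorname{Im}\tau|<2\pi/\Delta^2$.*

Two atoms of unequal weight already produce singularities on the edge of this strip. So any number of competing atoms is no worse than the farthest pair.

Polynomial extrapolation is governed by the half-width $2\pi/\Delta^2$ of the strip. We show that no coefficients do better than its conformal radius $8/\Delta^2$. The ratio of the two is $4/\pi$.

**A solver attaining the bound.** In the equality case, keep the DPM-Solver++ integral, but at a step starting from $\lambda_s$ extrapolate $m$ polynomially in the variable
$$z=\frac8{\Delta^2}\tanh\Big(\frac{\Delta^2}{8}e^{2\lambda_s}(\lambda-\lambda_s)\Big).\tag{4}$$
Its leading error is $c(p)h^{p+1}$ times a residual (2) with scalar coefficients. The only model statistic it needs is $\Delta$.

### 3.3 Solvers of Fixed Order

The limit in Theorem 3.1 is necessary, because finite distributions can approximate a Gaussian. The local order, however, cannot be raised on non-Gaussian data. Here degenerate Gaussians count as Gaussian.

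**Theorem 3.4** (No gain in order, proof in Appendix B.5).

1. *If $\mu$ is non-Gaussian with finite second moment, then $e_p^*(\lambda)>0$ for all $p\ge1$ and all $\lambda$ outside a discrete set. This remains true with full matrices $A_j$.*
2. *For each fixed $p$, $S_p(\mu)$ is unbounded over finite distributions on $\mathbb R$.*

At low noise the gain is universal at every order. Let $f_1,f_2,\dots$ be orthonormal, put $f_0=0$, and define
$$Lf_n=(2n+1)f_{n+1}-2f_n-(2n-1)f_{n-1},\qquad\kappa_p=\frac{|L^{p-1}f_1|}{(2p-1)!!}.$$

**Theorem 3.5** (Low-noise gain, proof in Appendix B.6). *For every finite distribution with at least two atoms, in general position or not, and every fixed $p\ge1$, we have $e_p(\lambda)/e_p^*(\lambda)\to\kappa_p$ as $\lambda\to\infty$.*

### 3.4 Comparison with Existing Methods

At first order we can say exactly what the two-stage EMS lose. Let $e_{\rm EMS}$ be the norm of their first-order residual. Let $J_i$ be the mean squared length of row $i$ of $\sigma\nabla\epsilon-\operatorname{diag}(l)$, so that $\sum_iJ_i$ is the minimum reached in the first stage.

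**Theorem 3.6** (First-order gap, proof in Appendix B.7). *For every $\mu$ with finite second moment,*
$$e_{\rm EMS}^2=(e_1^*)^2+\sigma^2\sum_{i=1}^D\frac{J_i^2}{l_i}.$$
*Hence the EMS are optimal at first order exactly when $\mu$ is Gaussian with diagonal covariance.*

## 4 Explicit Examples

**Low orders.** At equal local error per unit of $\lambda$, Theorem 3.5 permits steps longer by a factor $\kappa_p^{1/p}$. The recurrence gives:

| Order $p$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\kappa_p^2$ | $1$ | $13/9$ | $394/225$ | $25597/11025$ |
| Step-size gain | 1 | 1.096 | 1.098 | 1.111 |

**An exact solver that the EMS miss.** Let $\mu$ be a centered Gaussian on $\mathbb R^2$ with correlated coordinates and covariance eigenvalues $v_1\ne v_2$. Its trajectories are $z_1\sqrt{v_1+\sigma^2}+z_2\sqrt{v_2+\sigma^2}$ with constant vectors $z_k$.

For $l=\sigma^2/(v_1+\sigma^2)$, the quantity $x'+lx$ equals $z_2$ times a known nonvanishing function. Take $s$ to be the logarithmic derivative of that function, and $b=0$. The first-order solver of [3] is then exact for every step size. With the EMS, Theorem 3.6 shows that its leading error is nonzero.

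## 5 Conclusion

For exact denoisers of generic finite data, optimal coordinatewise coefficients give a limiting high-order speed-up of at most $4/\pi$ in summed leading local error. This constant is sharp.

**Limitations.** Our criterion extends the local one used to design the EMS. It does not measure endpoint error or FID. The step size tends to zero before the order grows, and at high order the mean square is dominated by rare states between atoms. The closeness of 27% to the gains reported in [3] should therefore not be read as an explanation of those experiments. Sharpness refers to the class (2), which contains the three-coefficient family. We do not know whether Theorem 3.1 holds with full matrices or without general position.

## A Related Work

**Model-specific solvers and lower bounds.** Later solvers learn their coefficients directly [4] or go beyond linear combinations of past outputs [5].

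The closest optimality result is that of Becker et al. [6]. They find the minimax query complexity of Gaussian sampling among solvers whose scalar coefficients do not depend on the particular target, and they design schedules by conformal mapping. Our bounds concern non-Gaussian data and hold for each target separately, with coefficients fitted to it.

The query lower bounds of [7, 8] hide the target behind an approximate score oracle, whereas our solver knows the target. Jiao et al. [9] prove lower bounds for specific first- and second-order schemes. We know of no earlier universal bound on the gain from fitting coefficients to the model.

**Techniques.** Gao and Jiao [10] obtain sharp worst-case radii of analyticity for the denoiser. They use the fact that a sum cannot vanish while its phases span less than $\pi$, and so do we. The additional step in Theorem 3.3 is a maximum principle that controls the phases along the nonlinear flow up to the exact edge of the strip. Paul [11] studies complex-time zeros of diffusion densities.

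Gaining a constant factor over polynomial methods by a conformal change of variable is classical. For example, Hale and Trefethen [12] gain $\pi/2$ in quadrature. The representation in Lemma B.1 follows [13]. The dominance of closest pairs at low noise is standard in information theory [15], and $L$ encodes a continuous Hahn recurrence.

## B Proofs

Unless stated otherwise, constants may depend on $\mu$, $\lambda_0$ and any fixed parameters, but not on $p$.

### B.1 Preliminaries

**Lemma B.1.** *For $j\ge1$ and every $\mu$, $\|x^{(j)}\|_{L^4(q_\lambda)}\le C_{j,D}\,\sigma$.*

*Proof.* Given $x$, let $U_1,U_2,\dots$ be independent posterior copies of $U=(x-Y)/\sigma$. Then $x'=-\sigma\mathbb E[U_1\mid x]$. Along the flow, with $Y$ fixed, $U'=U-\mathbb E[U\mid x]$. The posterior density relative to $\mu$ is proportional to $e^{-|U|^2/2}$.

By induction, $x^{(j)}/\sigma$ is the conditional expectation of a fixed polynomial in the $U_k$. Each $U_k$ is marginally standard normal, so the inequalities of Jensen and Hölder give the claim. ∎

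**Rescaling.** Let $\mu$ have finitely many atoms $y_k$. Fix $(\xi,\lambda)$, and let $w_k$ be the posterior probabilities there. Write a trajectory as $x_{\lambda+\tau/\gamma}=\xi+H(\tau)/\gamma$, and put $\eta_k=y_k-\xi$. Then
$$\frac{dH}{d\tau}=\frac{\sum_kW_k\eta_k}{Z}-\frac H\gamma,\qquad Z=\sum_kW_k,\tag{5}$$
$$W_k=w_k\exp\Big(e^{2\tau/\gamma}\langle\eta_k,H\rangle-\tfrac\gamma2(e^{2\tau/\gamma}-1)|\eta_k|^2\Big).$$

Suppose that $\gamma\to\infty$ while $\xi$ and $w$ converge. The limiting weights are supported on the nearest atoms, whose vectors $\eta_k$ have equal length. The numerator and denominator in (5) therefore converge locally uniformly to those in (3), up to the common factor $e^{-\tau R^2}$.

We use continuous dependence for holomorphic ODEs in the following form. If the limiting solution is holomorphic with nonzero denominator on a simply connected domain containing $0$, then the solutions of (5) eventually exist on each compact subset and converge there uniformly. This also holds jointly in a holomorphic parameter of the initial value.

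Let $R_2(\xi)$ be the distance to the second-nearest atom, counting ties. The mixture formula for $q_\lambda$ gives
$$q_\lambda\le\gamma^{D/2}e^{-\gamma R^2/2},\qquad(1-\max_kw_k)\,q_\lambda\le\gamma^{D/2}e^{-\gamma R_2^2/2}.\tag{6}$$

**Lemma B.2.** *For finite $\mu$, $\lambda\ge\lambda_0$, $p\ge1$ and $g=\gamma/p$,*
$$|m^{(p)}(\xi)|\le(1-\max_kw_k)\,p!\,\big(C\gamma(1+|\xi|)\big)^p,\tag{7}$$
$$p^{-2}e_p^{1/(p+1)}\le C(g^{1/4}+g)e^{-cg}.\tag{8}$$

*Proof.* For small constants $c_1,c_2$, the exponents in (5) differ pairwise by at most $1$ in modulus whenever $|H|\le c_1$ and $|\tau|\le c_2/(1+|\xi|)$. In this region $|W_k/Z|\le Cw_k$, and so $|dH/d\tau|\le C(1+|\xi|)$.

After decreasing $c_2$, the solution with $H(0)=0$ stays in the region on the whole disc of values of $\tau$. There $|m-y_k|\le C(1-w_k)$ for each $k$. Cauchy's estimate gives (7).

The mean of $1-\max w_k$ is the Bayes error, which is at most $Ce^{-c\gamma}$. Also $\mathbb E(1+|x|)^{4p}\le(C(1+g^{-1/2}))^{4p}$. Cauchy–Schwarz gives $e_p\le e^{-cgp}(Cp^2(g+\sqrt g))^p$, which implies (8). ∎

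### B.2 Strip of Analyticity

*Proof of Theorem 3.3.* Let $Z$ be the denominator in (3), and set
$$P_k=w_ke^{\langle\eta_k,H\rangle}/Z,\qquad I_k(\tau)=\int_0^\tau P_k .$$
Then $H=\sum I_k\eta_k$ and $\sum I_k=\tau$. The solution exists for all real $\tau$, and there $P_k>0$.

Since the vectors have equal length,
$$|\langle\eta_i-\eta_j,\eta_k\rangle|=\tfrac12\big||\eta_j-\eta_k|^2-|\eta_i-\eta_k|^2\big|\le\Delta^2/2 .$$
Thus, wherever all $\operatorname{Im}I_k\ge0$,
$$|\operatorname{Im}\langle\eta_i-\eta_j,H\rangle|\le\tfrac12\Delta^2\operatorname{Im}\tau.\tag{9}$$

Fix $0<\rho_1<2\pi/\Delta^2$ and put $\theta=\rho_1\Delta^2/2<\pi$. Take $T$ so large that $\arctan(2\rho_1/T)<\pi-\theta$. For $0\le\rho\le\rho_1$ consider the convex set
$$\mathcal L_\rho=\{u+iv:\ |u|\le T,\ 0\le v\le\rho(1-u^2/T^2)\}.$$
Call $\rho$ *good* if $H$ is holomorphic near $\mathcal L_\rho$ with $Z\ne0$, and $\operatorname{Im}I_k/\operatorname{Im}\tau>0$ on $\mathcal L_\rho$ for all $k$. On the real axis this quotient is extended continuously by $P_k$. The good values form a relatively open initial interval containing $0$.

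Suppose that all values below $\rho$ are good. By (9), the phases of the summands of $Z$ lie in an interval of length $\theta$ throughout the interior of $\mathcal L_\rho$. Hence
$$|Z|\ge\cos(\theta/2)\sum_k|w_ke^{\langle\eta_k,H\rangle}|,\qquad|P_k|\le\frac1{\cos(\theta/2)},\qquad|\arg P_k|\le\theta .$$
So $H$ is Lipschitz there and $Z$ stays away from zero. The solution therefore continues to a neighborhood of $\mathcal L_\rho$, with $\operatorname{Im}I_k\ge0$ on $\mathcal L_\rho$.

Suppose that $\operatorname{Im}I_k$ vanishes at a nonreal point of $\mathcal L_\rho$. Its gradient $(\operatorname{Im}P_k,\operatorname{Re}P_k)$ is nonzero. This minimum must therefore lie on the upper arc, with the gradient pointing along the inward normal. That normal is within angle $\arctan(2\rho_1/T)$ of $(0,-1)$. This forces $|\arg P_k|>\theta$, a contradiction.

Thus $\rho$ is good, and consequently so is $\rho_1$. Let $T\to\infty$, let $\rho_1\uparrow2\pi/\Delta^2$, and reflect in the real axis. ∎

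### B.3 Lower Bound Between Two Atoms

The convergence of (5) to (3) is only polynomial in $p$, while a residual can involve exponentially large cancellations. We therefore need an inequality for the actual flow that is uniform in the coefficients.

Fix $g>0$ and put $\gamma=gp$. Fix $\xi$ with $\Pi(\xi)=\{y_+,y_-\}$. Write $y_+-y_-=2an$ with $a>0$ and $|n|=1$, and choose a coordinate $i$ with $n_i\ne0$. Use as base point the point $\xi_p=\xi+O(1/\gamma)\,n$ at which $w_+=w_-$. Both weights then tend to $1/2$.

Put $t=a^2\tau$ and $u=a\langle n,H\rangle$. In the limit, $du/dt=\tanh u$, and the part of $H$ orthogonal to $n$ has constant velocity. The equation for $u$ has solutions $\varphi(t+s)$, where $s$ is now a complex parameter and
$$\varphi(s)=\operatorname{arsinh}(e^s),\qquad\varphi''(s)=e^s(1+e^{2s})^{-3/2}.$$
The function $\varphi$ is holomorphic off the cuts $\{iy:y\in\mathbb R,\ |y|\ge\pi/2\}$.

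Solve (5) with $H(0)=\varphi(s)n/a+v$, where $v\perp n$ is real and $|v|\le1$. Define
$$X_p(t,s)=aH_i/n_i,\qquad K_p=\partial_s^2X_p .$$
Then $K_p\to\varphi''(t+s)$ away from the singularities, uniformly in $v$.

For real $c_0,\dots,c_{p+1}$ and a real constant $b$, set
$$\Lambda f=\sum_jc_j\frac{f^{(j)}(0)}{j!},\qquad Q(t)=\sum_jc_jt^{-j-1},$$
$$F(s)=\Lambda X_p(\cdot,s)-b,\qquad G(s)=F''(s)=\Lambda K_p(\cdot,s).$$
We have $\Lambda f=\frac1{2\pi i}\oint Qf\,dt$ and $\Lambda[(\zeta-\cdot)^{-1}]=Q(\zeta)$.

Since $d/d\lambda=\gamma a^2\,d/dt$, coordinate $i$ of any residual (2), evaluated at $\xi_p+H(0)/\gamma$, equals
$$n_ia^{2p+1}\gamma^p(p+1)!\,F(s)\tag{10}$$
for some such $\Lambda$ and $b$, with $c_{p+1}=1$.

Fix $T\ge10$ and define
$$\Omega=\{|\operatorname{Re}t|<T,\ |\operatorname{Im}t|<\tfrac\pi2-\tfrac1T\},\qquad N=\max_{\partial\Omega}|Q|,$$
$$E=\{|\operatorname{Re}s|\le T+1,\ |\operatorname{Im}s|\le\tfrac2T\}\cup\{T-1\le|\operatorname{Re}s|\le T+1,\ |\operatorname{Im}s|\le2\}.$$

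**Lemma B.3.** *For all large $p$, $N\le C\max_E|G|$, uniformly in $v$ and $\Lambda$.*

*Proof.* Otherwise there is a sequence $p\to\infty$ with $N=1$ and $\max_E|G|\to0$. Pass to a subsequence along which $v$ converges and $Q\to Q_\infty$ weak-* in $L^\infty(\partial\Omega)$.

*Step 1: the limit annihilates holomorphic functions.* For real $s$ near $0$, passing to the limit in $G(s)$ gives
$$\oint_{\partial\Omega}Q_\infty(t)\varphi''(t+s)\,dt=0 .$$
By analyticity this holds for all real $s$. For very negative $s$,
$$\varphi''(t+s)=\sum_{k\ge0}\binom{-3/2}{k}e^{(2k+1)(t+s)} .$$
So $Q_\infty$ annihilates every $e^{(2k+1)t}$. The map $t\mapsto e^{2t}$ is injective near $\overline\Omega$, and the image of $\overline\Omega$ has connected complement. By Runge's theorem,
$$\oint_{\partial\Omega}Q_\infty f\,dt=0\quad\text{for every }f\text{ holomorphic near }\overline\Omega.\tag{11}$$

*Step 2: the actual flow has a square-root singularity.* Choose $\zeta_p\in\partial\Omega$ with $|Q(\zeta_p)|=1$. Since the $c_j$ are real, we may take $\operatorname{Im}\zeta_p\ge0$. Along a subsequence, the $\zeta_p$ lie on one side of the rectangle and converge to some $\zeta$. Let $\omega$ be the outward unit normal of that side.

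The point $s_0=i\pi/2-\zeta$ is interior to $E$. Because $\Omega$ has height less than $\pi$, the limiting solution $\varphi(t+s_0)$ continues regularly to $\overline\Omega\setminus\{\zeta\}$. At $\zeta$ it reaches a value $u_0$ with $\sinh u_0=i$ and $\cosh u_0=0$.

Write (5) as $dH/dt=V/Z$ with $V$ entire. Near $u_0$, use $u$ as the independent variable:
$$\frac{dt}{du}=\frac Z{a\langle n,V\rangle},\qquad\frac{dH}{du}=\frac V{a\langle n,V\rangle}.$$
This system is regular, since the limit of $\langle n,V\rangle$ is a nonvanishing multiple of $\sinh u$. Start it from a regular point of the trajectory near $u_0$. Continuous dependence gives uniform convergence of its solutions on a fixed neighborhood of $(u_0,s_0)$.

The limit $t=\log\sinh u-s$ has a nondegenerate critical point at $u_0$. By the holomorphic Morse lemma with parameters, there are uniformly convergent holomorphic functions $\theta_p$ and $\Gamma_p$ such that, near $(\zeta,s_0)$,
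$$X_p(t,s)=\Gamma_p\big(\sqrt{\theta_p(s)-t},\,s\big),\qquad\theta_p(s)\to i\pi/2-s .$$
The derivative of $\lim\Gamma_p$ in its first argument is nonzero at $(0,s_0)$.

For $0\le\rho\le\rho_0$, define $s_p(\rho)$ by $\theta_p(s_p(\rho))=\zeta_p+\omega\rho$. Take $\rho_0$ small and fixed, so that $s_p(\rho)\in E$ for large $p$.

For $t\in\overline\Omega$ put $z=\zeta_p-t$. Then $\operatorname{Re}(\bar\omega z)\ge0$. So the square root has a consistent branch, and $|z+\omega\rho|\ge\max(|z|,\rho)$. Differentiating $X_p$ twice in $s$ gives, uniformly on $\overline\Omega$,
$$K_p(t,s_p(\rho))=\beta_p(\rho)(z+\omega\rho)^{-3/2}+O(|z+\omega\rho|^{-1/2}),\tag{12}$$
where $\beta_p$ converges uniformly to a nonvanishing function. Away from $\zeta$, (12) only asserts boundedness, which follows from continuous dependence.

*Step 3: Abel inversion recovers $Q(\zeta_p)$.* Set
$$\psi_p(t)=\int_0^{\rho_0}\frac{K_p(t,s_p(\rho))}{\beta_p(\rho)\sqrt\rho}\,d\rho .$$
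Since $G\to0$ on $E$, we have $\Lambda\psi_p\to0$. On the other hand,
$$\int_0^{\rho_0}\rho^{-1/2}(z+\omega\rho)^{-3/2}d\rho=\frac2z\Big(\omega+\frac z{\rho_0}\Big)^{-1/2}.$$
Together with (12), this gives
$$\psi_p(t)=\frac{2\omega^{-1/2}}{\zeta_p-t}+k_p(t),\qquad|k_p(t)|\le C\big(1+\big|\log|\zeta_p-t|\big|\big).$$

The functions $k_p$ are holomorphic in $\Omega$ and continuous on $\overline\Omega\setminus\{\zeta_p\}$. They converge locally uniformly on $\overline\Omega\setminus\{\zeta\}$ to a function $k$.

The logarithmic bound lets us compute $\Lambda k_p$ on the contour $\partial\Omega$. It also bounds $k_p$ in $L^2(\partial\Omega)$, so $k_p\to k$ in $L^1(\partial\Omega)$. For the same reason, $k(\delta\,\cdot)\to k$ in $L^1(\partial\Omega)$ as $\delta\uparrow1$. Each $k(\delta\,\cdot)$ is holomorphic near $\overline\Omega$, so (11) yields $\Lambda k_p\to0$.

It follows that $Q(\zeta_p)\to0$, which contradicts $|Q(\zeta_p)|=1$. ∎

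We now pass from complex to real initial values.

**Lemma B.4.** *For all large $p$, uniformly in $v$, $\Lambda$ and $b$,*
$$\|F\|_{L^2(-2T,2T)}\ge c\,8^{-9p/(T-9)}N .$$

*Proof.* Assume $N>0$, and write $\|F\|_2$ for the left side. By the maximum principle, $|Q|\le N$ outside $\Omega$, and in particular on $\operatorname{Im}t\ge\pi/2$.

In the variable $1/t$, this half-plane is the disc with center $-i/\pi$ and radius $1/\pi$, and $Q$ is a polynomial of degree at most $p+2$. The growth bound for polynomials outside a disc gives $|Q|\le(2\pi+1)^{p+2}N$ on $|t|=1/2$. Integrating on this circle,
$$|G(s)|\le M:=C8^pN\tag{13}$$
whenever $|s|\le3T$ and $s$ has distance at least $1$ from the cuts. The base $8$ does not depend on $T$.

If $\|F\|_2\ge M$, we are done, so assume otherwise. Cauchy's estimate gives $|F^{(k)}|\le C_kM$ on $[-2T,2T]$ for $k\ge2$. Comparing $F$ with its Taylor polynomial on an interval of length $\ell\le1$ gives
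$$\max_{[-2T,2T]}|G|\le C_k\big(\ell^{-5/2}\|F\|_2+\ell^{k-2}M\big).$$
Choose $k$ with $5/(2k+1)\le1/T$, and $\ell=(\|F\|_2/M)^{2/(2k+1)}$. Then
$$\max_{[-2T,2T]}|G|\le CM(\|F\|_2/M)^{1-1/T}.\tag{14}$$

For nonreal $s\in E$, take the half-disc centered at $\operatorname{Re}s$ that contains $s$. Give it radius $1/2$ if $s$ is in the first part of $E$, and radius $T/2$ otherwise. Then (13) holds on the half-disc and (14) holds on its diameter.

The harmonic measure of the semicircle seen from $s$ is at most $\frac4\pi\arctan\frac4T\le\frac8T$. The two-constants theorem and Lemma B.3 give
$$N\le C\max_E|G|\le CM(\|F\|_2/M)^{1-9/T}.$$
Substituting $M=C8^pN$ and rearranging proves the lemma. ∎

### B.4 Error Rates and Speed-Up

*Proof of Theorem 3.2.*

**Lower bounds.** In the setting of Appendix B.3, let $c_{p+1}=1$. The function $Q(t)\tanh(t/2)^{p+2}$ is holomorphic near $\overline\Omega$ and equals $2^{-p-2}$ at $0$. Since $|\tanh(t/2)|\le1$ on $\overline\Omega$, every residual has
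$$N\ge2^{-p-2}.$$
For data prediction, $m^{(p)}=x^{(p+1)}+x^{(p)}$, so $Q(t)=t^{-p-2}(1+c_pt)$ with $c_p$ real. In this case
$$N\ge|Q(i\pi/2)|\ge(2/\pi)^{p+2}.$$

For real $|s|\le2T$ and $|v|\le1$, the map $(s,v)\mapsto\xi_p+H(0)/\gamma$ is injective, with Jacobian at least $c\gamma^{-D}$. On its image, $q_\lambda\ge ce^{-\gamma R(\xi)^2/2}$.

Integrate the square of (10) over this image and apply Lemma B.4. Let $p\to\infty$ and then $T\to\infty$. The lower limits in the theorem are at least
$$\frac{2a^2}\pi e^{-gR(\xi)^2/4}\quad\text{for }e_p,\qquad\frac{a^2}2e^{-gR(\xi)^2/4}\quad\text{for }e_p^*,$$
where $a^2=\Delta(\xi)^2/4$.

Now let $\xi$ have more than two nearest atoms, and let $y_\pm$ realize $\Delta(\xi)$. By affine independence, some linear functional takes equal values at $y_\pm$ and smaller values on the rest of $\Pi(\xi)$. Moving $\xi$ slightly along its gradient leaves exactly $y_\pm$ as nearest atoms. So the supremum defining $\Psi$ is approached by points with two nearest atoms. This proves both lower bounds.

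**Upper bound for data prediction.** Take any bounded sequence $\xi_p$. Pass to a subsequence along which $\xi_p\to\xi$ and the posterior weights converge.

By Theorem 3.3 and continuous dependence, $m$ is eventually holomorphic and uniformly bounded along the trajectory on each disc $|\tau|\le\rho<2\pi/\Delta(\xi)^2$. If only one limiting weight is nonzero, the limiting solution is linear and any $\rho$ is allowed. Cauchy's estimate and (6) give
$$\limsup\Big(\frac{|m^{(p)}(\xi_p)|\,q_\lambda(\xi_p)^{1/2}}{p!\,\gamma^p}\Big)^{1/p}\le\frac{\Psi(g)}{2\pi}.$$
Choosing $\xi_p$ to maximize the left side over $|\xi|\le B$ bounds the contribution of that ball.

For large $B$, (6) and (7) bound the contribution of its complement to $(e_p/(p!\gamma^p))^2$ by
$$\gamma^{D/2}\int_{|\xi|>B}e^{-p|\xi|}\,d\xi .$$
Its $2p$-th root tends to $e^{-B/2}$. Letting $B\to\infty$ proves the first limit.

**The equality case.** Let $\Delta$ be the single nonzero value of $\Delta(\cdot)$. The midpoint of a closest pair has exactly that pair as its nearest atoms. So $\Delta$ is the minimum distance between atoms, $R_2\ge\Delta/2$ everywhere, and $\Psi(g)\ge\Delta^2e^{-g\Delta^2/16}$.

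The inverse of (4) is $\tau=\chi(z)=(8/\Delta^2)\operatorname{artanh}(\Delta^2z/8)$. It maps $|z|<8/\Delta^2$ onto the strip of Theorem 3.3, and $\chi'(0)=1$. Hence
$$r=\gamma^p\,\partial_z^p(m\circ\chi)(0)$$
is $m^{(p)}$ plus a scalar combination of lower derivatives of $m$. It is therefore a residual (2).

Repeat the subsequence argument. On compact subsets of the strip, $H$ is bounded and $Z$ is bounded away from zero, so $|m-y_k|\le C(1-w_k)$. For each $\rho<8/\Delta^2$, Cauchy's estimate and the second bound in (6) give
$$|r|\,q_\lambda^{1/2}\le C\,p!\,\gamma^p\rho^{-p}\gamma^{D/4}e^{-\gamma\Delta^2/16}$$
on any fixed ball, for large $p$. Since $|\chi(z)|\le2|z|$ near $0$, the bound (7) also holds for $r$, and the complement of the ball is handled as before. The upper limit for $e_p^*$ is thus at most $\Psi(g)/8$. ∎

*Proof of Theorem 3.1.* Substitute $\gamma=gp$, so that $d\lambda=dg/(2g)$. By Theorem 3.2 and Stirling's formula,
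$$p^{-2}e_p^{1/(p+1)}\to\frac{g\Psi(g)}{2\pi e},\qquad\liminf p^{-2}(e_p^*)^{1/(p+1)}\ge\frac{g\Psi(g)}{8e}.$$
The right side of (8) is integrable against $dg/g$, and $0<\int_0^\infty\Psi<\infty$. Apply dominated convergence to the numerator of $S_p$ and Fatou's lemma to its denominator. This gives $\limsup S_p\le8/(2\pi)$. In the equality case, dominated convergence applies to both. ∎

### B.5 No Gain in Order

*Proof of Theorem 3.4.*

**Part 1.** Write $q(x,t)$ for the noised density at variance $t=\sigma^2$. It is holomorphic on $\mathbb C^D\times\{\operatorname{Re}t>0\}$. Fix $t_0>0$. Then $|q(x,t_0)|\le Ce^{|\operatorname{Im}x|^2/(2t_0)}$.

If $q(\cdot,t_0)$ had no zero, its logarithm would be a quadratic polynomial by the Borel–Carathéodory inequality, and $\mu$ would be Gaussian. So it has zeros, none of them real. Choose a zero $\zeta$ minimizing
$$|\operatorname{Im}x|+\tfrac12\sqrt{1+|\operatorname{Re}x|^2}.$$
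The differential of this function at $\zeta$ has the form $\operatorname{Re}\langle\nu,\cdot\rangle$, with $|\operatorname{Re}\nu|<1/2$ and $|\operatorname{Im}\nu|=1$. In particular $\langle\nu,\nu\rangle\ne0$.

Let $P$, of degree $k$, be the leading homogeneous part of $q(\zeta+\cdot,t_0)$. By minimality and Hurwitz's theorem, $P$ has no zero where $\operatorname{Re}\langle\nu,x\rangle<0$. By homogeneity it has none where $\langle\nu,x\rangle\ne0$. Hence $P=c\langle\nu,x\rangle^k$, and we may rescale $\nu$ so that $\langle\nu,\nu\rangle=1$.

The heat equation now gives, locally uniformly as $\delta\downarrow0$,
$$\delta^{-k}q(\zeta+\delta x,\,t_0\pm\delta^2)\to c\,e^{\pm\nabla^2/2}\langle\nu,x\rangle^k ,$$
where $\nabla^2$ is the Laplacian. The limit is a Hermite polynomial in $\langle\nu,x\rangle$ or $i\langle\nu,x\rangle$, and so has simple roots.

Apply Hurwitz's theorem on the line $\mathbb C\nu$. For every real $t\ne t_0$ near $t_0$, the function $q(\cdot,t)$ has a zero at which $\langle\nabla q,\nabla q\rangle\ne0$. The times without such a zero therefore form a discrete set.

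By induction from $x'=t\nabla q/q$, we have $x^{(j)}=P_j/q^{2j-1}$ with $P_j$ entire, and on $\{q=0\}$
$$P_j=(-1)^{j-1}(2j-3)!!\,t^j\langle\nabla q,\nabla q\rangle^{j-1}\nabla q .$$
If a residual with arbitrary matrices vanishes on $\mathbb R^D$, multiply it by $q^{2p+1}$ and continue to $\mathbb C^D$. This forces $P_{p+1}=0$ on $\{q=0\}$, which is impossible outside the discrete set. Since the minimum defining $e_p^*$ is attained, $e_p^*>0$.

**Part 2.** For $\mathcal N(0,1)$, the trajectories are $x=z\sqrt{1+\sigma^2}$, with $m=z/\sqrt{1+\sigma^2}$. So $x^{(p+1)}-A(\lambda)x'=0$ for a scalar function $A$, while $e_p>0$ almost everywhere.

Let finite distributions $\mu_n$ converge weakly to $\mathcal N(0,1)$. Their noised densities and all derivatives converge pointwise. By the uniform integrability in Lemma B.1, $e_p$ converges to its Gaussian value and $\|x^{(p+1)}-Ax'\|\to0$ at each $\lambda$. Since $e_p^*\le e_p\le C_p\sigma$, dominated convergence gives $S_p(\mu_n)\to\infty$. ∎

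### B.6 Low-Noise Gain

*Proof of Theorem 3.5.* Here $p$ is fixed. Let $2a$ be the minimum distance between atoms, and put $\mathcal D=\tanh u\,\partial_u$. For each coordinate $i$, consider the functions
$$\gamma^{1/4}e^{\gamma a^2/4}(a^2\gamma)^{-j}m_i^{(j)},\qquad1\le j\le p.\tag{15}$$

We have $R_2\ge a$, with equality only at midpoints of closest pairs. By (6) and (7), the region outside small fixed balls about these midpoints contributes $o(1)$ to the norms in (15).

In one such ball, let $n$ be the unit direction of the pair. Let $\xi_\gamma$ be the point on its axis where the two posterior weights agree. Substitute
$$x=\xi_\gamma+\frac{un}{a\gamma}+\frac v{\sqrt\gamma},\qquad v\perp n .$$
The measure $\gamma^{1/2}e^{\gamma a^2/2}q_\lambda\,dx$ has density converging to, and bounded by, positive multiples of $\cosh u\,e^{-|v|^2/2}$.

By Appendix B.1, $(a^2\gamma)^{-j}m^{(j)}\to an\,\mathcal D^j\tanh u$. By (7), it is bounded by $Ce^{-2|u|}$ in the ball. Dominated convergence shows that the Gram matrix of (15) tends to $C_i$ times that of $(\mathcal D^j\tanh)_{j=1}^p$ in $L^2(\cosh u\,du)$. Here $C_i\ge0$ and $\sum_iC_i>0$.

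The regressors in (2) span the same space as $m_i^{(1)},\dots,m_i^{(p-1)}$ together with $1,m_i,\epsilon_i$. Coordinates with constant $Y_i$ contribute nothing. For the others, $(1,m_i,\epsilon_i)$ has bounded fourth moments and converges in law to $(1,Y_i,Z_0)$, with $Z_0$ an independent standard normal. Its limiting Gram matrix is nonsingular.

The balls have probability tending to zero, so these three regressors are asymptotically orthogonal to (15). Consequently
$$\frac{e_p}{e_p^*}\to\frac{\|\mathcal D^p\tanh\|}{\operatorname{dist}\big(\mathcal D^p\tanh,\ \operatorname{span}\{\mathcal D^j\tanh:1\le j<p\}\big)},$$
with norms in $L^2(\cosh u\,du)$.

Put $\sinh u=\tan\vartheta$. The map $f\mapsto f/\cos\vartheta$ is an isometry onto $L^2(-\pi/2,\pi/2)$. It sends $\mathcal D\tanh$ to $\frac12\sin2\vartheta$, and it turns $\mathcal D$ into
$$\tfrac12\sin2\vartheta\,\partial_\vartheta+\tfrac12\cos2\vartheta-\tfrac12 .$$
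On the orthonormal functions $f_n=\sqrt{2/\pi}\sin2n\vartheta$, this operator is $L/4$. The distance from $L^{p-1}f_1$ to the span of the lower powers is its $f_p$-coefficient, which is $(2p-1)!!$. The limit is therefore $\kappa_p$. ∎

### B.7 First-Order Gap

*Proof of Theorem 3.6.* Let $\Sigma=\operatorname{Cov}(Y\mid x)$, so that $\sigma\nabla\epsilon=I-\gamma\Sigma$. We use the standard identity $\frac d{d\gamma}\mathbb E\Sigma=-\mathbb E[\Sigma^2]$ (see [14]).

Fix a coordinate and drop its index from $x,\epsilon,l,J$. We have
$$l=1-\gamma\mathbb E\Sigma_{ii},\qquad J=\gamma^2\mathbb E(\Sigma^2)_{ii}-(1-l)^2,$$
and hence $l'=2J-2l(1-l)$. Integration by parts gives $l=\mathbb E\epsilon^2>0$ and
$$\mathbb Ex'=0,\qquad\mathbb E[xx']=-\sigma^2,\qquad\mathbb E[x'^2]=\sigma^2l .$$

Put $\psi=x'+lx$. These identities show that $x'$ is orthogonal to both $1$ and $\psi$. The EMS error in this coordinate is the distance from $\psi'$ to $\operatorname{span}\{1,\psi\}$. The optimal error is its distance to $\operatorname{span}\{1,x,x'\}=\operatorname{span}\{1,\psi,x'\}$.

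The squared distances therefore differ by $(\mathbb E[\psi'x'])^2/(\sigma^2l)$. Finally,
$$\mathbb E[\psi'x']=\tfrac12(\sigma^2l)'+\sigma^2l^2-\sigma^2l'=-\sigma^2J .$$
Summing over coordinates proves the identity. All $J_i$ vanish exactly when $\nabla\epsilon$ is a constant diagonal matrix, that is, when $\mu$ is Gaussian with diagonal covariance. ∎
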